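# On the Amount of Adaptivity Needed by Input-Queued Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an $n\times n$ input-queued switch with uniform Bernoulli arrivals and load $1-\epsilon$, whose schedules must be fixed in advance in all but a predetermined fraction $\alpha$ of the time slots. We show that if $n\to\infty$ and $\epsilon,\alpha\to0$, at arbitrary rates, then the smallest achievable time average of the expected total queue size is asymptotic to
$$\frac{n}{2\epsilon}+n^2\,\frac{\alpha\log(\alpha/\epsilon)-\alpha+\epsilon}{2(\alpha-\epsilon)^2}.$$
In particular, when $n\epsilon\log n\to0$, a fraction of order $n\epsilon\log n$ is necessary and sufficient for the optimal scaling $n/\epsilon$. When $\epsilon=1/n$, the $O(n^{2.5}\log n)$ bound of Shah, Tsitsiklis and Zhong is optimal, logarithm included, among all policies that adapt as rarely as theirs.

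## 1. Introduction

An input-queued switch has $n^2$ queues, one for each pair of an input and an output port. In each time slot it serves a set of queues that forms a matching. It is a standard test case for the performance analysis of stochastic processing networks.

Shah, Tsitsiklis and Zhong [9] conjectured that, at load $\rho=1-\epsilon$, the optimal expected total queue size is of order $n/\epsilon$. Shah, Walton and Zhong [11] proved this for $\epsilon=O(n^{-2})$, and Maguluri and Srikant [7] showed that the maximum weight policy attains this order in heavy traffic. In other regimes, progress has come from batching policies, starting with [8]. For uniform arrival rates and $\epsilon\le1/n$, Shah, Tsitsiklis and Zhong [10] obtained the bound $O(n^{1.5}\epsilon^{-1}\log(1/\epsilon))$. Up to a factor $\log(n/\epsilon)$, the later bounds are $O(n\epsilon^{-4/3})$ by Xu and Zhong [15], $O(n^{5/4}/\epsilon)$ by Weng and Srikant [14], and $O(n\epsilon^{-1-c})$ for every fixed $c>0$ by Ameen and Wang [1].

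The policy of [10] has a property that these comparisons do not reflect. It follows a fixed round-robin sequence of matchings almost all the time, and chooses its matching from the queue sizes in only a fraction $\Theta(\sqrt n\,\epsilon)$ of the slots. The policies of [1, 15], in contrast, compute their matchings from the queue contents throughout. This leads to the following question. *How small can the queues be if only a fraction $\alpha$ of the slots may be adaptive?* Optical networks that combine oblivious and demand-aware switching face a similar choice, which has been analyzed in terms of demand completion times [3].

Our main contribution is an asymptotically exact answer, for uniform Bernoulli arrivals and $\epsilon,\alpha\to0$. It is summarized in Table 1.

**Table 1.** Optimal time-average total queue size as $n\to\infty$ and $\epsilon,\alpha\to0$. Here $c>0$ is a constant.

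| Regime | Asymptotic value |
|---|---|
| $\alpha\ll\epsilon$ | $n^2/(2\epsilon)$ |
| $\alpha\sim c\epsilon$ | $\dfrac{n^2}{\epsilon}\cdot\dfrac{c\log c-c+1}{2(c-1)^2}$ |
| $\epsilon\ll\alpha\ll n\epsilon\log n$ | $n^2\log(\alpha/\epsilon)/(2\alpha)$ |
| $\alpha\sim c\,n\epsilon\log n$ | $(1+1/c)\,n/(2\epsilon)$ |
| $\alpha\gg n\epsilon\log n$ | $n/(2\epsilon)$ |

The result explains the bound $O(n^{2.5}\log n)$ of [10] at $\epsilon=1/n$: no policy that adapts as rarely can improve its order. The result also confirms the suggestion, made at the end of [10], that batching policies of that type cannot beat the exponent $2.5$. We prove this for policies that clear each batch with probability at least $1/2$.

With more adaptivity, our policy improves on the unrestricted bounds cited above. At $\epsilon=1/n$, the choice $\alpha=1/\log n$ gives $O(n^2\log^2n)$. Whenever $n\epsilon\log n\to0$, a vanishing fraction of adaptive slots gives $(1+o(1))n/(2\epsilon)$, which no policy can beat.

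The policy keeps the three kinds of phases used in [10] (round robin, adaptive clearing, and backlog clearing), but it does not try to empty the switch. Each queue holds a stock of packets, so that round-robin service is rarely wasted. It requests adaptive service only when this stock crosses a barrier. Requests that a port cannot meet are deferred, and the deferred work is stored in the form of a rank-one matrix. The same packets then absorb the fluctuations of both the inputs and the outputs.

The single-queue mechanism has precedents. Two-sided barriers are optimal in the Brownian control problem of Harrison and Taksar [5]. Tsitsiklis and Xu [13] showed that pooling a fixed fraction of the capacity of many parallel queues reduces their mean size from order $1/\epsilon$ to order $\log(1/\epsilon)$, and our logarithm has the same origin. Neither model has matching constraints, which are responsible for the term $n/(2\epsilon)$ and for the threshold $n\epsilon\log n$. Our lower bound must also cover every prespecified sequence of schedules. For this we average over time shifts, in the spirit of Hajek's convexity argument for regular sequences [4].

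### 1.1. Organization

Section 2 defines the model, and Section 3 states the results. Section 4 collects some preliminary facts. We describe the policy in Section 5 and analyze it in Section 6. Section 7 proves the lower bounds and the corollaries. Section 8 discusses what remains open.

## 2. Input-queued switch model

Time is indexed by $\tau=1,2,\dots$. Let $Q_{ij}(\tau)$ be the number of packets at input $i$ destined for output $j$ at the beginning of slot $\tau$, with $Q_{ij}(1)=0$.

A *schedule* is a matrix $\sigma\in\{0,1\}^{n\times n}$ with at most one $1$ in each line, where a *line* is a row or a column. In each slot the policy selects a schedule. If $\sigma_{ij}=1$, then queue $(i,j)$ is *offered service*, and the policy may remove one packet from it. At the end of the slot, $a_{ij}(\tau)$ packets arrive. The $a_{ij}(\tau)$ are independent Bernoulli random variables with mean $p=\rho/n$, where $\rho=1-\epsilon$. A policy may use $n$, $\rho$, the entire past, and an independent random seed.

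A policy is **$\alpha$-adaptive** if there is a deterministic set of slots, of upper density at most $\alpha$, outside which its schedules form a deterministic sequence. The slots in this set are called *adaptive*. The set and the sequence are chosen by the designer and need not be periodic.

The cost of a policy is
$$J=\limsup_{H\to\infty}\frac1H\sum_{\tau=1}^H\sum_{i,j}\mathbb E[Q_{ij}(\tau)].$$
Let $J^*(\alpha)=J^*(n,\epsilon,\alpha)$ be the infimum of $J$ over $\alpha$-adaptive policies. It is nonincreasing in $\alpha$, and $J^*(1)$ is the unrestricted optimum.

Both $\epsilon$ and $\alpha$ depend on $n$. Limits are taken as $n\to\infty$, and $x\sim y$ means $x/y\to1$.

## 3. Main Result

For $\alpha\ge0$ and $\epsilon>0$, define
$$F(\alpha,\epsilon)=\frac{\alpha\log(\alpha/\epsilon)-\alpha+\epsilon}{2(\alpha-\epsilon)^2},$$
with the limiting values $F(0,\epsilon)=1/(2\epsilon)$ and $F(\epsilon,\epsilon)=1/(4\epsilon)$.

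**Theorem 3.1.** *Consider the switch of Section 2, and suppose that $\epsilon\to0$ and $\alpha\to0$ as $n\to\infty$. Then*
$$J^*(\alpha)\sim\frac n{2\epsilon}+n^2F(\alpha,\epsilon).$$

Under the policies that we construct, the expected total queue size at every individual time is at most $2+o(1)$ times the right-hand side.

**Corollary 3.2.** *Suppose that $n\epsilon\log n\to0$, and that $\alpha\in[0,1]$ satisfies $\alpha/(n\epsilon\log n)\to c\in[0,\infty]$. Then $J^*(1)\sim n/(2\epsilon)$, and*
$$J^*(\alpha)/J^*(1)\to1+1/c.$$

For $\epsilon\le1/n$ and $\alpha=\Theta(\sqrt n\,\epsilon)$, Theorem 3.1 gives $J^*(\alpha)=\Theta(n^{1.5}\epsilon^{-1}\log n)$. Thus the policy of [10] has the optimal order for its fraction of adaptive slots whenever $n\le1/\epsilon\le n^{O(1)}$.

A different choice of its parameters cannot help either. For integers $0\le d\le b$ with $b\ge1$, call a policy a *$(b,d)$-batching policy* if the following hold for every $l\ge0$.

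1. The packets arriving in slots $lb+1,\dots,(l+1)b$ are not served before slot $lb+d+1$.
2. The schedules in slots $lb+d+1,\dots,(l+1)b$ are prespecified.
3. With probability at least $1/2$, all of these packets are served by the end of slot $(l+1)b+d$.

The policy of [10] belongs to this class.

**Corollary 3.3.** *Suppose that $\epsilon\le1/n$. For any choice of $b$ and $d$, every $(b,d)$-batching policy satisfies*
$$\sup_\tau\sum_{i,j}\mathbb E[Q_{ij}(\tau)]\ge\Big(\frac1{\sqrt2}-o(1)\Big)\frac{n^{1.5}\log n}{\epsilon}.$$

Finally, one could let the policy decide when to adapt. An *on-demand policy with budget $\alpha$* has a prespecified schedule for every slot and may override it after observing the queues. The expected fraction of overridden slots among the first $H$ must have upper limit at most $\alpha$. Under a mild restriction on $\epsilon$, this freedom gains at most a factor of two, and it gains nothing to first order when one of the two terms dominates.

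**Theorem 3.4.** *Suppose that $\epsilon,\alpha\to0$ and $\log(1/\epsilon)=n^{o(1)}$. Every on-demand policy with budget $\alpha$ satisfies*
$$J\ge(1-o(1))\max\Big\{\frac n{2\epsilon},\ n^2F(\alpha,\epsilon)\Big\}.$$

## 4. Preliminaries

**The function $F$.** For $\alpha>0$, let $\kappa(\alpha,\epsilon)=\log(\alpha/\epsilon)/(2(\alpha-\epsilon))$. Expressions of this kind are extended by continuity to $\alpha=\epsilon$. We have
$$F=\frac{\alpha\kappa-1/2}{\alpha-\epsilon}=\int_0^1\frac{(1-x)\,dx}{2(\epsilon+x(\alpha-\epsilon))},\qquad\kappa=\int_0^1\frac{dx}{2(\epsilon+x(\alpha-\epsilon))}.\tag{1}$$
Hence both functions are continuous, decreasing in each argument, and homogeneous of degree $-1$. Moreover,
$$F\ge\frac1{4\max\{\alpha,\epsilon\}},\qquad\text{and}\qquad F\sim\kappa\sim\frac{\log(\alpha/\epsilon)}{2\alpha}\ \text{ if }\alpha/\epsilon\to\infty.\tag{2}$$
If $\alpha/\epsilon$ is bounded away from zero, then both $F$ and $\kappa$ are $\Theta(\alpha^{-1}\log(2+\alpha/\epsilon))$.

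**Concentration inequalities.** Let $S$ be a sum of $n$ independent random variables with values in $[0,c]$. The inequalities of Hoeffding and Bernstein give
$$\mathbb P(|S-\mathbb ES|\ge x)\le2\exp\Big(-\max\Big\{\frac{2x^2}{nc^2},\ \frac{x^2}{2c(\mathbb ES+x/3)}\Big\}\Big).\tag{3}$$
An event is *negligible* if its probability is $O(n^{-c})$ for every $c$. Our estimates are uniform in the port and time indices, so unions of polynomially many such events remain negligible.

**Kingman bound.** We need a version with dependent increments. The usual proof applies.

**Lemma 4.1.** *Let $(M(t))_{t\in\mathbb Z}$ be a bounded stationary martingale difference sequence, and let $\gamma>0$. Then $Z(t)=\sup_{t'\le t}\sum_{l=t'+1}^t(M(l)-\gamma)$ satisfies $\mathbb EZ(t)\le\mathbb E[M(t)^2]/(2\gamma)$.*

*Proof.* By Azuma's inequality and a union bound, $Z(t)$ has finite moments. Write $Z(t)-L=Z(t-1)+M(t)-\gamma$, where $L\ge0$ and $LZ(t)=0$. Stationarity gives $\mathbb EL=\gamma$. Squaring and taking expectations gives $2\gamma\,\mathbb EZ=\mathbb EM^2+\gamma^2-\mathbb EL^2\le\mathbb EM^2$. ∎

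**Clearing and rounding.** The following facts are König's edge-coloring theorem and the matrix rounding theorem [2].

**Theorem 4.2.** *(a) A nonnegative integer matrix whose line sums are at most an integer $\ell$ is a sum of $\ell$ schedules.*

*(b) Every real matrix can be rounded to an integer matrix so that each entry and each line sum changes by less than $1$.*

## 5. Policy Description

Fix $\delta\in(0,1/10)$, which will tend to zero after $n\to\infty$. In Sections 5 and 6, implied constants may depend on $\delta$, and $n$ is sufficiently large.

If $\alpha<\delta\epsilon$, we use pure round robin. That is, we cycle through $n$ fixed perfect matchings whose sum is the all-ones matrix. If $\alpha>n\epsilon\log n/\delta$, we lower $\alpha$ to that value. It remains to describe the policy for $\delta\le\alpha/\epsilon\le n\log n/\delta$.

**Parameters.** Write $F=F(\alpha,\epsilon)$, and let
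$$\eta=\max\{\sqrt\alpha,\ 1/\log n\},\qquad k=\lceil\eta F\rceil,\qquad m=\lceil k/\alpha\rceil,\qquad T=nm.$$
We lower $\alpha$ to $k/m$, which changes $\alpha$ and $F$ by factors $1+o(1)$. From now on, $\alpha T=nk$ and $\alpha/\epsilon\ge\delta/2$. Time is divided into *frames* of $T$ slots, and the frames are grouped into *batches* of $N=n^3$ frames.

We assign a part $g$ of the spare capacity $\epsilon$ to the ports and a part $\epsilon_1$ to the individual queues:
$$g=\min\{(1-\delta)\epsilon,\ n^{-1/4}\alpha\},\qquad\epsilon_1=(1-2\delta^2)\epsilon-g.$$
We also set
$$\mu=(1-\delta)\alpha-\epsilon,\qquad\alpha_1=\mu+\epsilon_1,\qquad K=e^{2|\mu|}\kappa(\alpha_1,\epsilon_1),\qquad\gamma=gT,\qquad\beta=\lfloor\delta^2\epsilon T\rfloor.$$

**Virtual queues.** Each batch is treated separately, with its frames numbered $1,\dots,N$. The policy uses its random seed to prefix the arrivals of the batch with an independent, fictitious, infinite past. This makes all of the processes below stationary.

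Let $s=(1-\alpha+\delta\alpha)/n$ and $\xi_{ij}(\tau)=a_{ij}(\tau)-s$, so that $\mathbb E\xi_{ij}(\tau)=\mu/n$. The *virtual queue* $X_{ij}$ is the random walk with these increments, confined to $[0,K]$:
$$X_{ij}(\tau+1)=X_{ij}(\tau)+\xi_{ij}(\tau)-r_{ij}(\tau)+I_{ij}(\tau),\tag{4}$$
where $r=(X+\xi-K)^+$ and $I=(-X-\xi)^+$. A long enough run of slots without arrivals empties it, so $X_{ij}(\tau)$ is almost surely determined by the earlier arrivals to $(i,j)$. Let $R_{ij}(t)$ be the sum of the overflows $r_{ij}(\tau)$ over frame $t$. This is the *request* of the queue for adaptive service.

**Port workloads.** For each input $i$, let $D_i(t)=\sum_j(R_{ij}(t)-\mathbb ER_{ij}(t))$, and define $W_i$ and $L_i$ by
$$W_i(t)=\sup_{t'\le t}\sum_{l=t'+1}^t(D_i(l)-\gamma)=W_i(t-1)+D_i(t)-\gamma+L_i(t).\tag{5}$$
Then $0\le L_i(t)\le\gamma+|D_i(t)|$. Define $D'_j$, $W'_j$ and $L'_j$ in the same way for the outputs. A bar denotes an average over the $n$ inputs or over the $n$ outputs. For each $t$, set
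$$u_i=\delta nF+W_i+(\bar W'-\bar W)^+,\qquad u'_j=\delta nF+W'_j+(\bar W-\bar W')^+.$$
Both vectors have average $z=\delta nF+\max\{\bar W,\bar W'\}$. Therefore the matrix of *deferred work*,
$$Y_{ij}(t)=\frac{u_i(t)u'_j(t)}{nz(t)},$$
has row sums $u_i(t)$, column sums $u_j'(t)$, and total $nz(t)$.

**Plans.** At the end of frame $t$, the policy computes
$$C_{ij}(t)=\delta k+R_{ij}(t)-Y_{ij}(t)+Y_{ij}(t-1).\tag{6}$$
Let $S(t)$ be a rounding of $C(1)+\dots+C(t)$ as in Theorem 4.2(b), chosen by a fixed rule, with $S(0)=0$. The *plan* is $\hat C(t)=S(t)-S(t-1)$. It is *feasible* if it is nonnegative and its line sums are at most $\alpha T-\beta$.

**Phases.** Frame $t$ consists of three phases.

1. The *correction phase* has $\alpha T-\beta$ slots. If $t\ge2$ and $\hat C(t-1)$ is feasible, the policy offers $\hat C_{ij}(t-1)$ units of service to each queue $(i,j)$, using Theorem 4.2(a). Otherwise it idles.
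2. The *backlog clearing phase* has $\beta$ slots. A packet is *backlogged* if it arrived in an earlier batch. In each slot, one backlogged packet is served if there is any.
3. The *round-robin phase* consists of $m-k$ full cycles of round robin.

The first and third phases serve only packets of the current batch. The first two phases have total length $\alpha T$, so the policy is $\alpha$-adaptive. The next lemma shows that the parameters are well defined and records their orders of magnitude.

**Lemma 5.1.** *We have $(1-6\delta)\alpha\le\alpha_1\le\alpha$, $\ \delta\epsilon/2\le\epsilon_1\le\epsilon$, and $\beta<\alpha T$. Furthermore:*

*(a) $k\to\infty$, $\ k=o(F)$, $\ k=\Omega(F/\log n)$, $\ m=O(F^2)$, and $K=O(F)$.*

*(b) $1/g=O(nF)$, $\ \epsilon T\to\infty$, and $\gamma\le\min\{\epsilon T,n^{3/4}F\}$. Both $\gamma$ and $\beta$ are $\Omega(F/\log^2n)$.*

*Proof.* The first claims follow from $\alpha_1=(1-\delta)\alpha-2\delta^2\epsilon-g$, from $\epsilon\le2\alpha/\delta$, and from the definition of $g$. By Section 4, both $F$ and $K$ are $\Theta(\alpha^{-1}\log(2+\alpha/\epsilon))$. In particular, $1/\alpha=O(F)$. Part (a) now follows from the choice of $\eta$, which tends to zero.

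Since $\alpha/\epsilon=O(n\log n)$, we have $\alpha/\epsilon=O(n\log(2+\alpha/\epsilon))$, that is, $1/\epsilon=O(nF)$. This gives $1/g=O(nF)$ and $\epsilon T=\epsilon nk/\alpha=\Omega(\eta/\alpha)\to\infty$. Finally, $\epsilon T\ge\delta k/\log n$ and $\gamma=\min\{(1-\delta)\epsilon T,n^{3/4}k\}$, which give the remaining claims. ∎

## 6. Policy Analysis

The analysis has four steps.

(a) Each virtual queue has mean at most about $F$, and its requests fit within the adaptive capacity (Lemma 6.1).

(b) The requests are dependent across time, but their martingale part has no more variance than the arrivals. This bounds the port workloads (Lemma 6.2).

(c) All plans of a batch are feasible, outside a negligible event (Lemma 6.3).

(d) The actual queues are then essentially bounded by $X+Y$, and the backlog is of lower order (Lemmas 6.4 and 6.5).

### 6.1. The virtual queues

We drop the indices $i,j$.

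**Lemma 6.1.** *We have $\mathbb Er\le\alpha_1/n$ and $\mathbb EX\le(1+o(1))F/(1-6\delta)$.*

*Proof.* Let $X$ and $X'$ be consecutive values of the virtual queue, so that $X+\xi=X'+r-I$. Note that $X'=K$ if $r>0$, and $X'=0$ if $I>0$. By stationarity, $\mathbb EI=\mathbb Er-\mu/n$.

Suppose that $\mu\ne0$, and let $\theta=2\mu e^{-2|\mu|}$. Then $e^{\theta K}=\alpha_1/\epsilon_1$, and
$$\log\mathbb Ee^{-\theta\xi}\le\theta s+p(e^{-\theta}-1)\le\frac1n\Big(-\theta\mu+\frac{\theta^2e^{|\theta|}}2\Big)\le0.$$
Take expectations in the identity
$$e^{-\theta(X+\xi)}=e^{-\theta X'}+(e^{\theta I}-1)+e^{-\theta K}(e^{-\theta r}-1).$$
Using stationarity and $e^x-1\ge x$, we obtain
$$0\ge\theta\Big(\mathbb EI-\frac{\epsilon_1}{\alpha_1}\mathbb Er\Big)=\frac{\theta\mu}{\alpha_1}\Big(\mathbb Er-\frac{\alpha_1}n\Big).$$
Since $\theta\mu>0$, the first claim follows. If $\mu=0$, then $K=1/(2\alpha_1)$, and squaring $X+\xi=X'+r-I$ gives $2K\,\mathbb Er\le\mathbb E\xi^2\le1/n$.

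For the second claim, we may pass to a subsequence along which $\alpha_1/\epsilon_1\to c\in(0,\infty]$. If $c=\infty$, the claim follows from $X\le K$, Eq. (2), and Lemma 5.1.

Suppose that $c<\infty$. For $0<x\le K$, we have $X'\ge x$ if and only if $X\ge x-\xi$. Iterating backwards gives Lindley's formula [6]: $\mathbb P(X\ge x)$ is the probability that the unconfined walk, started at $0$, reaches $[x,\infty)$ before $(-\infty,x-K)$.

Multiply the walk by $\epsilon_1$, and measure time in units of $n/\epsilon_1^2$ slots. Its jumps tend to zero uniformly, so it converges to a Brownian motion with drift $c-1$ and unit variance. Also, $\epsilon_1K\to\kappa(c,1)$. The exit probabilities converge, and bounded convergence together with (1) gives
$$\epsilon_1\mathbb EX\to\int_0^{\kappa(c,1)}\frac{c-e^{2(c-1)x}}{c-1}\,dx=F(c,1).$$
(For $c=1$ the integrand is $1-2x$.) Thus $\mathbb EX\sim F(\alpha_1,\epsilon_1)$. In this case $g=o(\epsilon)$, so $\epsilon_1\ge(1-6\delta)\epsilon$ and $F(\alpha_1,\epsilon_1)\le F/(1-6\delta)$. ∎

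### 6.2. The port workloads

Different rows are independent, as are different columns, and a row has the same law as a column. It therefore suffices to consider one input.

**Lemma 6.2.** *We have*
$$\mathbb EW_i(t)\le\frac1{2(1-\delta)g}+o(nF),\qquad\|W_i(t)\|_2=O(nF\log^2n),\qquad\|D_i(t)\|_2=O(nF).$$
*Outside a negligible event, $W_i(t)=O(nF\log^2n)$ and $|D_i(t)|\le n^{3/4}F$.*

*Proof.* We use the standard martingale decomposition based on the Poisson equation. Let $r^x(\tau)$ be the overflows of a virtual queue started at $x\in[0,K]$, and set
$$h(x)=\mathbb E\sum_{\tau\ge1}\big(r^x(\tau)-r^0(\tau)\big),$$
with the same arrivals for all starting points. For $x\ge y$, the gap between the two queues stays nonnegative, and in slot $\tau$ it decreases by at least $r^x(\tau)-r^y(\tau)\ge0$. Hence $0\le h(x)-h(y)\le x-y$.

Extend $h$ to $\mathbb R$ by setting $h(y)=0$ for $y<0$ and $h(y)=h(K)+y-K$ for $y>K$. It remains nondecreasing and $1$-Lipschitz, and $h(X+\xi)=r+h(X')$. Conditioning on the first slot gives $h(x)=\mathbb Eh(x+\xi)-\mathbb Eh(\xi)$ for $x\in[0,K]$. Stationarity then gives $\mathbb Eh(\xi)=\mathbb Er$. Since the arrival $a$ is Bernoulli, it follows that
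$$r-\mathbb Er+h(X')-h(X)=\big(h(X+1-s)-h(X-s)\big)(a-p).$$
The coefficient of $a-p$ lies in $[0,1]$. Summing over row $i$ and frame $t$, we obtain
$$D_i(t)=M(t)+G(t-1)-G(t).\tag{7}$$
Here $G(t)\in[0,nK]$ is the value of $\sum_jh(X_{ij})$ at the end of frame $t$, and the $M(t)$ are bounded stationary martingale differences. Using $e^x\le1+x+x^2$ for $|x|\le1$, we have
$$\mathbb EM(t)^2\le T,\qquad\mathbb E[e^{\lambda M(t)}\mid\text{earlier frames}]\le e^{\lambda^2T}\quad\text{for }|\lambda|\le1.\tag{8}$$

By (3), $|G(t)-\mathbb EG(t)|\le K\sqrt n\log n$ outside a negligible event. By (8) with $\lambda=\pm(\log n)/\sqrt T$, the same holds for the bound $|M(t)|\le2\sqrt T\log n$. Since $K=O(F)$ and $T=O(nF^2)$, both claims about $D_i$ follow from (7).

Next, (7) gives $W_i(t)\le Z+V$, where
$$Z=\sup_{t'\le t}\sum_{l=t'+1}^t\big(M(l)-(1-\delta)\gamma\big),\qquad V=\sup_{t'\le t}\big(G(t')-G(t)-\delta\gamma(t-t')\big).$$
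We always have $0\le V\le nK$. Only the indices with $t-t'\le nK/(\delta\gamma)=O(n\log^2n)$ contribute to $V$. Thus $V\le2K\sqrt n\log n$ outside a negligible event, and $\mathbb EV=o(nF)$.

Lemma 4.1 gives $\mathbb EZ\le1/(2(1-\delta)g)$. Finally, (8) with $\lambda=g/2$ and a union bound give
$$\mathbb P(Z>x)\le e^{-gx/2}\sum_{l\ge1}e^{-lg\gamma/5}\le\frac{5e^{-gx/2}}{g\gamma}=O(n\log^2n)\,e^{-gx/2}.$$
Since $1/g=O(nF)$, the remaining claims follow. ∎

### 6.3. Feasibility of the plans

Call a batch *good* if all of its plans are feasible.

**Lemma 6.3.** *The event that a given batch is not good is negligible.*

*Proof.* A batch has $n^3$ frames, so it suffices to consider a single plan. We discard negligible events throughout, and write $\Delta$ for the change from $t-1$ to $t$.

*Nonnegativity.* By Lemmas 5.1 and 6.2, every workload changes by at most $2n^{3/4}F$. Hence $u_i$, $u'_j$ and $z$ change by $O(n^{3/4}F)$. They lie between $\delta nF$ and $O(nF\log^2n)$. Thus $Y_{ij}=O(F\log^4n)$, and $Y_{ij}$ changes by a factor $1+O(n^{-1/4})$. It follows that
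$$|\Delta Y_{ij}|=O(n^{-1/4}F\log^4n)=o(k).$$
By (6), $\hat C_{ij}(t)\ge\delta k-o(k)-2>0$.

*Line sums.* We have $\bar D=\bar D'$, because both are averages of the same requests. By (5),
$$\Delta(\bar W-\bar W')=\bar L(t)-\bar L'(t).$$
Let $\ell=2n^{3/4}F$, so that all $L_i(t)$ and $L'_j(t)$ are at most $\ell$ outside a negligible event. The variables $\min\{L_i(t),\ell\}$ are i.i.d. over $i$. Their mean is at most $\mathbb EL_i(t)=\gamma\le\epsilon T$. By (3), their average is within $\delta^2\epsilon T/4$ of that mean, except with probability
$$2\exp(-\Omega(n\epsilon T/\ell))\le2\exp(-\Omega(n^{1/4}/\log^2n)).$$
The same holds for the outputs, with the same mean. Therefore $|\bar L(t)-\bar L'(t)|\le\delta^2\epsilon T/2$.

By Lemma 6.1, $\sum_jR_{ij}(t)\le\alpha_1T+D_i(t)$. By (5), $\Delta u_i\ge D_i(t)-\gamma-|\bar L(t)-\bar L'(t)|$. Since $\delta\alpha+\alpha_1+g=\alpha-2\delta^2\epsilon$, we conclude that
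$$\sum_j\hat C_{ij}(t)\le\delta\alpha T+\sum_jR_{ij}(t)-\Delta u_i+2\le\alpha T-\tfrac32\delta^2\epsilon T+2\le\alpha T-\beta.$$
The last step uses $\epsilon T\to\infty$. The argument for columns is identical. ∎

### 6.4. Queue size analysis

Let $Q^\circ_{ij}(\tau)$ count the packets of a given batch in queue $(i,j)$, and let $Q^\circ(\tau)=\sum_{i,j}Q^\circ_{ij}(\tau)$.

**Lemma 6.4.** *Uniformly over the slots $\tau$ of the batch and the first slot after it,*
$$\mathbb EQ^\circ(\tau)\le\Big(\frac1{1-6\delta}+\delta+o(1)\Big)n^2F+\frac n{2(1-\delta)^2\epsilon},\tag{9}$$
*and $\|Q^\circ(\tau)\|_2=O(n^2F\log^2n)$.*

*Proof.* The claim is trivial for the first slot. Otherwise, let $\tau$ be in frame $t$, where the first slot after the batch is counted in frame $N$.

Fix $(i,j)$. Let $\tau'<\tau$ be the last slot of the batch in which the queue holds no packet of the batch just before the arrivals. The first slot of the batch has this property, so $\tau'$ exists. Let $t'$ be its frame. All service offered to the batch strictly between $\tau'$ and $\tau$ is used. Hence $Q_{ij}^\circ(\tau)$ is at most $1$, plus the arrivals in $[\tau',\tau)$, minus the service offered to the batch in $[\tau',\tau)$.

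By (4), the number of arrivals is at most
$$\frac{(1-\alpha)(\tau-\tau')}n+\delta k(t-t'+1)+X_{ij}(\tau)+\sum_{l=t'}^tR_{ij}(l).$$

The round-robin service offered in the first $x$ slots of the batch, minus $(1-\alpha)x/n$, lies in $[-k-1,1]$. So the round-robin service offered in $[\tau',\tau)$ is at least
$$\frac{(1-\alpha)(\tau-\tau')}n-k-2.\tag{10}$$

In a good batch, frames $t'+1,\dots,t-1$ carry out the plans $\hat C(t'),\dots,\hat C(t-2)$. By (6), they offer at least
$$\delta k(t-t'-1)+\sum_{l=t'}^{t-2}R_{ij}(l)-Y_{ij}(t-2)-2.$$
This bound also holds when $t-t'\le1$, since it is then negative. Combining the three estimates, a good batch satisfies
$$Q^\circ_{ij}(\tau)\le X_{ij}(\tau)+Y_{ij}(t-2)+R_{ij}(t-1)+R_{ij}(t)+2k+5.$$

Let $\Gamma$ be the sum of the right-hand sides over $i$ and $j$. Since $\mathbb ER_{ij}\le k=o(F)$, we have $\mathbb E\Gamma=n^2\mathbb EX+n\mathbb Ez+o(n^2F)$. By Lemma 6.2 and independence, $\bar W$ and $\bar W'$ have standard deviations $O(\sqrt nF\log^2n)=o(nF)$. They also have the same mean, so
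$$\mathbb Ez\le\delta nF+\frac1{2(1-\delta)g}+o(nF).$$
Moreover, $1/g\le1/((1-\delta)\epsilon)+n^{1/4}/\alpha$, and the last term is $o(nF)$. With Lemma 6.1, this bounds $\mathbb E\Gamma$ by the right-hand side of (9). Lemma 6.2 also gives $\|\Gamma\|_2=O(n^2F\log^2n)$.

It remains to treat batches that are not good. Using only (10), we always have
$$Q^\circ_{ij}(\tau)\le2\max_{x\le NT}\Big|\sum_{l=1}^x(a_{ij}(l)-p)\Big|+Nk+k+3,$$
with slots numbered from the start of the batch. By Doob's inequality, the right-hand side has $L^4$ norm $O(\sqrt{Nm}+Nk)=O(NF)$. The Cauchy–Schwarz inequality and Lemma 6.3 give
$$\mathbb E[Q^\circ(\tau)^2;\ \text{not good}]\le O(n^4N^2F^2)\,\mathbb P(\text{not good})^{1/2}=o(F^2).$$
Both claims follow. ∎

### 6.5. Backlog analysis

**Lemma 6.5.** *The expected number of backlogged packets, averaged over the slots of any batch, is $o(n^2F)$.*

*Proof.* Let $U_\nu$ be the number of packets of batch $\nu$ that remain at its end. Let $B_\nu$ be the backlog just before they join it. The $U_\nu$ are i.i.d. and bounded, and
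$$B_{\nu+1}=(B_\nu+U_\nu-N\beta)^+.$$
By Lemmas 5.1 and 6.4, $N\beta=\Omega(n^3F/\log^2n)$ and $\|U_\nu\|_2=O(n^2F\log^2n)$. Hence $\mathbb EU_\nu\le N\beta/2$. Lemma 4.1, applied to $U_\nu-\mathbb EU_\nu$, gives
$$\mathbb EB_\nu\le\frac{\mathbb EU_\nu^2}{N\beta}=O(nF\log^6n).$$

During frame $t$ of the next batch, the backlog is at most $B_\nu+(U_\nu-(t-1)\beta)^+$. The average of this quantity over $t=1,\dots,N$ is at most $B_\nu+U_\nu/N+U_\nu^2/(2N\beta)$, whose expectation is $o(n^2F)$. ∎

**Proof of the upper bound in Theorem 3.1.** If $\delta\le\alpha/\epsilon\le n\log n/\delta$, then Lemmas 6.4 and 6.5 bound $J$ by the right-hand side of (9).

If $\alpha$ was lowered to $n\epsilon\log n/\delta$, the same bound holds with the lowered value, for which $n^2F\sim\delta n/(2\epsilon)$ by (2).

If $\alpha<\delta\epsilon$, pure round robin gives
$$Q_{ij}(\tau)\le2+\max_{\tau'\le\tau}\sum_{l=\tau'}^{\tau-1}\big(a_{ij}(l)-1/n\big).$$
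Lemma 4.1 then gives $J\le n^2(2+1/(2\epsilon))$. On the other hand, $F(\alpha,\epsilon)\ge F(\delta,1)/\epsilon$, and $F(\delta,1)\to1/2$ as $\delta\to0$.

Letting $n\to\infty$ and then $\delta\to0$ proves the upper bound. At any individual time, the expected backlog is at most $\mathbb EB_\nu+\mathbb EU_\nu$. This proves the remark following Theorem 3.1. ∎

## 7. Lower Bounds

We first replace an arbitrary policy by a stationary fractional system in which the prespecified service is spread evenly. We then apply one test function to a queue and another to a port. The symbols $\mu$, $\theta$ and $K$ are defined afresh in this section. We write $o_H(1)$ for a term that vanishes as $H\to\infty$, with everything else fixed.

### 7.1. Averaging

**Lemma 7.1.** *Consider an $\alpha$-adaptive policy with $J<\infty$. For arbitrarily large $H$, there are bounded nonnegative random matrices $q,q',w,e$ and a one-slot arrival matrix $a$ with the following properties. The matrices $q$ and $q'$ have the same law, $a$ is independent of $q$, and*
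$$q'_{ij}\le q_{ij}+a_{ij}-\frac{1-\alpha}n+w_{ij},\tag{11}$$
$$\sum_jq'_{ij}\ge\sum_j(q_{ij}+a_{ij}-e_{ij})-1.\tag{12}$$
*Moreover, $\mathbb E\sum q_{ij}\le J+o_H(1)$, $\ \mathbb E\sum e_{ij}\le(J+1)/H$, and $\mathbb Ew_{ij}\le\epsilon/n+o_H(1)$.*

*Proof.* There are arbitrarily large $H$ with $\mathbb E\sum Q_{ij}(H+1)\le J+1$. Fix one. Complete every schedule to a perfect matching by a fixed rule, leaving the added service unused. Extend the arrivals to all integer times.

For each $l\in\{1,\dots,H\}$ and each of the $n^2$ pairs of cyclic relabelings of the inputs and outputs, run a relabeled copy of the policy, started empty so that slot $0$ is its $l$th slot. All copies see the same arrivals and use the same seed. Let $q$ be the average of their queue matrices at the beginning of slot $0$. Let $\bar\sigma$ and $\bar d$ be the averages of their schedules and departures in that slot, and let $a=a(0)$. The bound on $\mathbb E\sum q_{ij}$ follows from the definition of $J$.

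Let $q'$ be given by the same construction as $q$, one slot later. It has the same law as $q$. The shift replaces the oldest copies by empty ones, so
$$q'=q+a-\bar d-e,$$
where $e$ is $1/H$ times the average queue matrix of the copies with $l=H$ at the beginning of slot $1$. This gives (12), the bound on $e$, and $\mathbb E\bar d_{ij}=\rho/n-o_H(1)$.

Averaging over the relabelings gives $\mathbb E\bar\sigma_{ij}=1/n$. If $\alpha_H$ is the fraction of adaptive slots among the first $H$, then the prespecified schedules alone give $\bar\sigma_{ij}\ge(1-\alpha_H)/n$ on every sample path. Now take $w_{ij}=\bar\sigma_{ij}-\bar d_{ij}+(\alpha_H-\alpha)^+/n$. ∎

### 7.2. Two test functions

Fix $v\in(1/2,1)$, and put $\mu=\alpha-\epsilon$ and $\theta=2\mu/v$. For $y\ge0$, define
$$\psi(y)=\int_0^y\frac{e^{\theta x}-1}{\mu}\,dx,\qquad\Psi(y)=\int_0^y\psi(x)\,dx,$$
and set both functions to zero for $y<0$. When $\mu=0$, the first integrand is $2x/v$.

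**Lemma 7.2.** *Suppose that $\epsilon,\alpha\to0$. For large $n$ and all real $y$,*
$$n\Big(\mathbb E\Psi\Big(y+\frac{1-\alpha}n-a_{ij}\Big)-\Psi(y)\Big)\ge y^+-2.\tag{13}$$
*Furthermore, if $x>0$, $x+\mu>0$ and $K=v\kappa(x+\mu,x)$, then*
$$x\psi(K)=K-vF(x+\mu,x).\tag{14}$$

*Proof.* The function $\psi'$ is continuous, nonnegative and nondecreasing. Direct computation gives
$$\tfrac v2\psi'(y)-\mu\psi(y)=y^+,\qquad\psi'(y)\le e^\theta\psi'(y-1)+\psi'(1).\tag{15}$$
Expand $\Psi$ about $y$. The increment has mean $-\mu/n$. The second-order remainder is nonnegative, and it is at least $(1-1/n)^2\psi'(y-1)/2$ when $a_{ij}=1$. For large $n$ we have $\rho(1-1/n)^2\ge ve^\theta$ and $v\psi'(1)/2\le2$. So the left-hand side of (13) is at least
$$\tfrac v2e^\theta\psi'(y-1)-\mu\psi(y)\ge y^+-2.$$
For (14), note that $\psi'(K)=1/x$, and use (15) and (1). The case $\mu=0$ follows by continuity. ∎

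**Lemma 7.3.** *In Lemma 7.1, let $Z=\sum_jq_{ij}$. For every $x\ge0$,*
$$\mathbb E(Z-x+1)^+\ge\frac{\rho(1-p)}{2\epsilon}\,\mathbb P(Z\ge x)-o_H(1).$$

*Proof.* Let $\phi$ be a convex function with $\phi'(y)=\min\{(y-x+1)^+,\sqrt H\}$. The variable $\zeta=\sum_ja_{ij}-1$ lies in $[-1,n-1]$, has mean $-\epsilon$, and has second moment at least $\rho(1-p)$. By (12),
$$\phi\Big(\sum_jq'_{ij}\Big)\ge\phi(Z+\zeta)-\sqrt H\sum_je_{ij}.$$
By convexity, $\phi(Z+\zeta)-\phi(Z)-\zeta\phi'(Z)\ge0$. This difference equals $\zeta^2/2$ when $x\le Z\le\sqrt H-n$. Taking expectations,
$$0\ge-\epsilon\,\mathbb E(Z-x+1)^++\frac{\rho(1-p)}2\,\mathbb P(x\le Z\le\sqrt H-n)-\frac{J+1}{\sqrt H}.$$
Markov's inequality gives $\mathbb P(Z>\sqrt H-n)=o_H(1)$. ∎

Taking $x=0$ and $\alpha=1$ recovers the known bound (cf. [9]) that, as $\epsilon\to0$, every policy satisfies
$$J\ge(1-o(1))\frac n{2\epsilon}.\tag{16}$$

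**Proof of the lower bound in Theorem 3.1.** We may assume that $\alpha\ge\epsilon/n$, since raising $\alpha$ to this value changes $F=F(\alpha,\epsilon)$ by a factor $1+o(1)$.

Let $K=v\kappa(\alpha,\epsilon)$ and $\phi(x)=\Psi(K-1-x)$. This function is nonincreasing, and it is $\psi(K)$-Lipschitz on $[-1,\infty)$. By (11),
$$\phi(q'_{ij})\ge\phi\Big(q_{ij}+a_{ij}-\frac{1-\alpha}n\Big)-\psi(K)w_{ij}.$$
Take expectations, and apply (13) and then (14) with $x=\epsilon$. This gives
$$\mathbb E(K-q_{ij})^+\le3+\epsilon\psi(K)+o_H(1)=3+K-vF+o_H(1).\tag{17}$$
For each $n$, take $H$ so large that all $o_H(1)$ terms are at most $1$. Note that $F\to\infty$ by (2). We distinguish two cases.

Suppose that $\alpha/\epsilon\le\sqrt n$. Then $n/\epsilon=o(n^2F)$ by (2). Eq. (17) gives $\mathbb Eq_{ij}\ge vF-4$, so $J\ge(v-o(1))n^2F$.

Suppose that $\alpha/\epsilon>\sqrt n$. Then $K\sim vF$ by (2), and (17) gives $\mathbb E(nK-Z)^+=o(nK)$ for each row sum $Z$. Put $x=vnK$. Markov's inequality gives $\mathbb P(Z<x)=o(1)$. By Lemma 7.3,
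$$\mathbb EZ=x-\mathbb E(x-Z)^++\mathbb E(Z-x)^+\ge(v^2-o(1))nF+\frac{1-o(1)}{2\epsilon}.$$
We sum this over the rows.

In both cases, $J\ge(v^2-o(1))(n/(2\epsilon)+n^2F)$, with an error term that does not depend on the policy. Letting $v\to1$ completes the proof. ∎

### 7.3. Proofs of the corollaries

**Proof of Corollary 3.2.** By Theorem 3.1 and (2), the choice $\alpha_0=(n\epsilon\log n)^{1/2}$ gives $J^*(\alpha_0)\sim n/(2\epsilon)$. Together with (16), this shows that $J^*(1)\sim n/(2\epsilon)$.

If $c<\infty$, then $\alpha\to0$, and $n^2F/(n/(2\epsilon))\to1/c$ by (2). The claim follows from Theorem 3.1. If $c=\infty$, apply Theorem 3.1 to $\min\{\alpha,\alpha_0\}$ and use monotonicity. ∎

**Proof of Corollary 3.3.** The numbers of packets of a batch at the $n$ inputs are independent $\mathrm{Bin}(nb,p)$ variables. With probability at least $1/2$, all of them are at most $b$. Hence $\mathbb P(\mathrm{Bin}(nb,p)\ge b+1)\le1/n$.

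Slud's inequality [12] states that, for $p\le1/4$ and integers $x$ with $Mp\le x\le M$,
$$\mathbb P(\mathrm{Bin}(M,p)\ge x)\ge1-\Phi\Big(\frac{x-Mp}{\sqrt{Mp(1-p)}}\Big),$$
where $\Phi$ is the standard normal distribution function. It follows that $(\epsilon b+1)/\sqrt b\ge(1-o(1))\sqrt{2\log n}$, and so $b\ge(2-o(1))\epsilon^{-2}\log n$.

Let $\alpha=\epsilon\sqrt{n/8}$, which tends to zero. If $d\ge\alpha b$, then the expected total queue size at the beginning of slot $d+1$ is $\rho nd\ge\rho n\alpha b$. If $d<\alpha b$, then the policy is $\alpha$-adaptive, and Theorem 3.1 gives $J\ge(1-o(1))n^2\log n/(4\alpha)$. Both bounds are at least $(1/\sqrt2-o(1))n^{1.5}\epsilon^{-1}\log n$. ∎

### 7.4. On-demand policies

**Proof of Theorem 3.4.** By (16), we only need to show that $J\ge(1-o(1))n^2F(\alpha,\epsilon)$. We may assume that $J<\infty$ and, as before, that $\alpha\ge\epsilon/n$. We may also assume that $\alpha/\epsilon\le n\log^2n$, since otherwise $n^2F=o(n/\epsilon)$.

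Fix $\delta\in(0,1)$, and set
$$\tilde\alpha=(1+\delta)\alpha,\qquad\tilde\epsilon=\epsilon+\frac{\alpha(1+\log(1/\alpha))}{\delta n}.$$
Define $\mu$, $\psi$ and $\Psi$ as in Section 7.2, with $\tilde\alpha$ in place of $\alpha$. Let $K=v\kappa(\tilde\epsilon+\mu,\tilde\epsilon)$ and $\phi(x)=\Psi(K-1-x)$.

Repeat the construction of Lemma 7.1. For each copy, let $\pi$ be its prespecified perfect matching in slot $0$, and let $\chi$ be the indicator that it overrides $\pi$. Let $c$ be the average of $\chi\pi$ over the copies. Then $\bar\sigma_{ij}\ge1/n-c_{ij}$. With $w=\bar\sigma-\bar d$, we obtain
$$q'_{ij}\le q_{ij}+a_{ij}-1/n+c_{ij}+w_{ij},\qquad\mathbb Ew_{ij}\le\epsilon/n+o_H(1).$$

Condition this inequality on the entire arrival stream of queue $(i,j)$, and denote the conditional expectations by hats. The variables $\hat q_{ij}$ and $\hat q'_{ij}$ have the same law, and $a_{ij}$ is independent of $\hat q_{ij}$. Put
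$$x_{ij}=\hat q_{ij}+a_{ij}-(1-\tilde\alpha)/n,\qquad f_{ij}=-\phi'(x_{ij})/\psi(K)\in[0,1].$$
Each $f_{ij}$ depends only on its own stream. Hence the $f_{ij}$ are independent, and by cyclic symmetry they are identically distributed. Since $\phi$ is convex and nonincreasing,
$$\phi(\hat q'_{ij})\ge\phi(x_{ij})-\psi(K)f_{ij}\big(\hat c_{ij}-\tilde\alpha/n+\hat w_{ij}\big).\tag{18}$$

For a given copy, let $S=\sum_{i,j}\pi_{ij}f_{ij}$. Independence gives $\mathbb Ee^{\delta S}\le\exp(\delta(1+\delta)\mathbb ES)$. With $y=(1+\delta)\mathbb ES+\delta^{-1}\log(1/\alpha)$, it follows that $\mathbb E(S-y)^+\le\alpha/\delta$. Therefore $\mathbb E[\chi S]\le y\,\mathbb E\chi+\alpha/\delta$. Averaging over the copies,
$$\sum_{i,j}\mathbb E[f_{ij}\hat c_{ij}]=\sum_{i,j}\mathbb E[f_{ij}c_{ij}]\le\tilde\alpha n\,\mathbb Ef_{11}+n(\tilde\epsilon-\epsilon)+o_H(1).$$

Now sum (18) over $i$ and $j$, take expectations, and apply (13). This gives
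$$\mathbb E(K-\hat q_{11})^+\le3+\tilde\epsilon\psi(K)+o_H(1).$$
By (14), $J\ge n^2\big(vF(\tilde\epsilon+\mu,\tilde\epsilon)-3\big)$.

The assumption on $\epsilon$ gives $\tilde\epsilon-\epsilon\le\alpha n^{-1+o(1)}$. In particular, $\tilde\epsilon+\mu\sim(1+\delta)\alpha$. If $\alpha/\epsilon\le\sqrt n$, then $\tilde\epsilon\sim\epsilon$. If $\sqrt n<\alpha/\epsilon\le n\log^2n$, then $\log(\alpha/\tilde\epsilon)\sim\log(\alpha/\epsilon)$. In both cases, the properties of $F$ in Section 4 give
$$F(\tilde\epsilon+\mu,\tilde\epsilon)\ge(1-o(1))\frac{F(\alpha,\epsilon)}{1+\delta}.$$
Letting $\delta\to0$ and $v\to1$ completes the proof. ∎

## 8. Discussion

For uniform Bernoulli arrivals and $\epsilon,\alpha\to0$, the optimal queue size is, to first order, the sum of two costs. The term $n/(2\epsilon)$ is due to the fluctuations of the port loads, and every policy incurs it. The term $n^2F(\alpha,\epsilon)$ is the stock of packets needed to keep the prespecified schedules busy. The lower bound allows any prespecified sequence, so round robin is asymptotically the best one.

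The exponent $2.5$ in [10] arises from a balance between two quantities. Adapting in a fraction $\alpha\gg\epsilon$ of the slots costs at least about $n^2\log(\alpha/\epsilon)/(2\alpha)$. If these slots are grouped at the end of a batch that is long enough to be cleared, and new arrivals wait in the meantime, there is a further cost of order $n\alpha\epsilon^{-2}\log n$. Our policy avoids the second cost by carrying the port imbalances from one frame to the next.

Our results are asymptotic, and the error terms in the proofs decay slowly, so we make no claim about switches of moderate size. The policy also relies on known and equal arrival rates, and it would be interesting to find the analogue of $F$ for a general rate matrix. Two further questions remain open. One is the tradeoff for constant $\alpha$ when $n\epsilon\log n$ does not tend to zero. The other is whether the maximum in Theorem 3.4 can be replaced by a sum.
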